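# Improving Extreme Bandit Allocation: Optimal Gap Dependence and Minimax Regret for Polynomial-like Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search for symbolic regression keeps only the best expression it finds, so its selection step is an extreme bandit problem. For $K$ arms with distribution functions $1-(1-x/b_k)^{a_k}$, Huang et al. bound the regret of the UCB-extreme rule by a quantity of order $K^2\sum_k\Delta_k^{-1/\gamma}\ln T/T^{1+1/a_1}$. The tuning parameter $1/\gamma$ must be at least the unknown exponent $a_1$. We improve this theorem in two ways. (1) We give an anytime strategy that needs no tuning, removes the factor $K^2$, and lowers the gap exponent to $\min\{a_k,2\}$. A finite-time lower bound matches it for every common exponent other than $2$. (2) We determine the minimax regret up to absolute constants for all $K$, $T$ and every bound $A$ on the exponents. For fixed $A$ its order is $(K/T)^{1/A}$ below $A=2$ and $\sqrt{K/T}$ above. Over the whole model it is $\min\{1,\sqrt{K/T}\ln T\}$. For $A>2$, every rule based on running maxima, including UCB-extreme, has a worst-case rate no better than that of uniform allocation.

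## 1 Introduction

Symbolic regression searches a large space of formulas and returns the one that fits best. When the search is run by Monte Carlo Tree Search (MCTS), each node divides its budget among its children, and only the largest reward matters. Huang et al. [1] model this step as an **extreme bandit** whose arms have bounded rewards with polynomial tails. Their main theorem is a finite-time regret bound for a rule called UCB-extreme.

That bound has two weaknesses. First, as its authors observe, the rule needs an upper bound on the tail exponent of the best arm, and a cautious choice makes the regret constant exponentially large. Second, the bound is silent when arms are close. With exponent $6$, a value reported in [1], a gap $\Delta$ requires a budget above $\Delta^{-6}$. We remove both weaknesses within the same reward model. Our **contributions** are:

- An anytime strategy with gap exponent at most $2$, which needs no knowledge of the instance. Given the information that UCB-extreme requires, its bound is smaller than that of [1] on every instance (Theorem 1). Theorem 2 gives a matching lower bound.
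- The minimax regret for every number of arms, horizon and range of exponents, with a phase transition at exponent $2$ (Theorem 3).
- A proof that above this transition the minimax rate requires both the horizon and more information than the running maxima (Theorem 4).

### 1.1 Related Work

**Extreme Bandits with Bounded Rewards.** The closest work is [1]. Its lower bound is asymptotic and concerns the number of pulls rather than the regret. David and Shimkin [2] give PAC guarantees under a known lower bound on the tails. For tails of exponent $a$, their cost per arm also scales as $\Delta^{-a}$. MaxUCB [3] has regret $O(K\ln T/\sqrt T)$ for linear tails when it is tuned with the smallest gap. All three rules add a bonus to the running maximum. Nishihara et al. [4] exploit the dependence of the best arm on the horizon to prove an impossibility result for arbitrary distributions. Theorem 4(ii) uses the same idea.

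**Other Extreme Bandit Models.** The problem originates in [5], and we use the regret of [6]. For generalized extreme value arms, Streeter and Smith [7] estimate each expected maximum and then commit to one arm. Balancing their sample bound gives regret $(K/T)^{1/3}$ up to logarithms. Achab et al. [8] reduce heavy-tailed extreme bandits to ordinary bandits by discarding small rewards. Baudry et al. [9] compare unbounded arms through quantiles of batch maxima. Our second strategy also estimates expected maxima in batches, but it discards the *largest* rewards.

**Endpoint Estimation and Classical Bandits.** It is known that a growing number of order statistics can locate an endpoint better than the maximum does, and that exponent $2$ separates regular from nonregular estimation [10, 11]. Our quantile estimator is a variant of that of Pickands [12]. The index analysis for Theorem 3 follows the pattern of MOSS [13] and uses the standard median trick. The changes of measure follow [14, 15].

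## 2 Background

### 2.1 Extreme Bandits

There are $K\ge2$ arms, and all rewards are independent. Arm $k$ has law $P_{a_k,b_k}$, where $P_{a,b}$ has distribution function
$$F_{a,b}(x)=1-(1-x/b)^a\quad\text{on }[0,b],\qquad a\ge1,\quad 0<b\le1 .$$
Let $I_t$ be the arm pulled in round $t$, and $T_{k,t}$ the number of pulls of arm $k$ in the first $t$ rounds. Let $\hat Q_{k,n}$ be the largest of the first $n$ rewards of arm $k$, and put $V_k(n)=\mathbb E\hat Q_{k,n}$. If $M_T$ is the largest reward collected in $T$ rounds, the regret is
$$R(T)=\max_kV_k(T)-\mathbb EM_T .$$
Strategies may be randomized. A strategy is *anytime* if it does not use $T$. Whenever gaps appear, arm $1$ has the strictly largest endpoint, $\Delta_k=b_1-b_k$, and $\delta_k=\Delta_k/b_1$ is the relative gap.

### 2.2 The UCB-extreme Bound

UCB-extreme pulls the arm maximizing $\hat Q_{k,T_{k,t}}+2c(\ln t/T_{k,t})^\gamma$. Assume $1/\gamma\ge a_1$ and $\theta:=2^{a_1}c^{1/\gamma}\ge2+1/a_1$. Theorem 1 of [1] states that, for $T>C_0\ln T+K$,
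$$R(T)\le K^2b_1\frac{\theta-1}{\theta-2}\,\frac{C_0\ln T+2K}{(T-C_0\ln T-K)^{1+1/a_1}},\qquad C_0=\sum_{k\ge2}\Big(\frac{2c}{\Delta_k}\Big)^{1/\gamma}.\tag{1}$$

## 3 Methodology

We present two strategies. The first ranks arms by their endpoints, and the second by their expected maxima at the horizon.

### 3.1 Endpoint Allocation Strategy

Fix $A\in[1,\infty]$ and $\kappa\in(2,3]$. After $t\ge K$ rounds, let arm $k$ have $n=T_{k,t}$ rewards, with empirical distribution function $\hat F_{k,n}$. Call $(a,b)$ *plausible* for this arm if $1\le a\le A$, $\hat Q_{k,n}\le b\le1$, and
$$\|F_{a,b}-\hat F_{k,n}\|_\infty\le\sqrt{\frac{3\ln t}{n}},\qquad \Big(1-\frac{\hat Q_{k,n}}b\Big)^a\le\frac{\kappa\ln t}{n}.\tag{2}$$
The index of the arm is the supremum of its plausible endpoints $b$, or $0$ if there are none. The strategy pulls each arm once and then always pulls an arm of largest index.

**Theorem 1 (Gap-dependent Upper Bound).** *Assume $A\ge a_1$ and $\kappa\ge2+1/a_1$. Both conditions always hold for $(A,\kappa)=(\infty,3)$. Put $\alpha_k=\min\{a_k,A\}$ and*
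$$C=\sum_{k\ge2}C_k,\qquad C_k=\min\big\{\kappa\,\delta_k^{-A},\ 10^5\alpha_k^2\,\delta_k^{-\min\{\alpha_k,2\}}\big\}.$$
*Then for $T>C\ln T+K$ the endpoint strategy satisfies*
$$V_1(T)-\mathbb EM_T\le b_1\frac{(C\ln T+K)/a_1+48}{(T-C\ln T-K)^{1+1/a_1}}.\tag{3}$$
*The left side equals $R(T)$ if every $k\ge2$ has $a_k\ge a_1$ or $T\ge\delta_k^{-a_1}$. In particular, under the hypotheses of (1), the choice $A=1/\gamma$, $\kappa=\min\{3,(2c)^{1/\gamma}\}$ makes (3) a bound on $R(T)$ that is smaller than (1).*

Appendix A.1 contains the proof. A cautious choice of $A$ now costs little: even $A=\infty$ gives $C\le10^5\sum_ka_k^2/\delta_k^2$. The next theorem shows that the dependence on $K$, $T$ and the gaps is optimal.

**Theorem 2 (Gap-dependent Lower Bound).** *Let $a\ge1$, $a\ne2$. There are $c_a,T_a>0$ such that the following holds for $0<\delta\le1/4$ and $T\ge T_a(K\delta^{-a})^3$. For every strategy, some instance with all exponents equal to $a$ and all relative gaps at least $\delta$ has*
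$$R(T)\ge c_a\frac{K\delta^{-\min\{a,2\}}\ln T}{T^{1+1/a}}.$$

This is proved in Appendix A.2.

### 3.2 Trimmed-batch Allocation Strategy

We now drop all assumptions on gaps. For $A\in[1,\infty]$, let $R^*(K,T,A)$ be the infimum over strategies of the supremum of $R(T)$ over instances with all $a_k\le A$. The case $A=\infty$ is the whole model. Define
$$\nu=\lfloor T/K\rfloor,\qquad\lambda=\min\{A,\ln(eT)\},\qquad S_A(n)=\sum_{j=1}^n(n/j)^{2/A},\qquad r=\frac{\lambda}{\sqrt{S_A(\nu)}}.$$

**Theorem 3 (Minimax Regret).** *There are absolute constants $c_1,c_2>0$ such that, for all $T\ge K\ge2$ and $A\in[1,\infty]$,*
$$c_1\min\{1,r\}\le R^*(K,T,A)\le c_2\min\{1,r\}.$$

The two halves are proved in Appendices A.1 and A.2. For fixed $A$ the theorem gives the following orders.

| Exponent bound | Minimax regret |
|---|---|
| $1\le A<2$ | $(K/T)^{1/A}$ |
| $A=2$ | $\sqrt{K/(T\ln(eT/K))}$ |
| $2<A<\infty$ | $\sqrt{K/T}$ |
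| $A=\infty$ | $\min\{1,\sqrt{K/T}\,\ln T\}$ |

Uniform allocation has regret at most $\nu^{-1/A}$, and we use it when $A\le5/3$. For $A>2$ the target can be far below $T^{-1/A}$, the scale on which $M_T$ fluctuates. Since the tails of two arms can cross, a correlation between the allocation and the top rewards could then cost more than the target. We control this correlation by hiding the top rewards from the strategy. They still count toward $M_T$.

**Algorithm 1 (Trimmed batches, $A>5/3$).** Give every arm index $+\infty$ and batch size $8$, and repeat:

1. Select an arm $k$ of largest index, and let $n$ be its batch size.
2. If fewer than $9n$ rounds remain, pull arm $k$ until the end.
3. Otherwise play *stage* $(k,n)$: draw nine batches of $n$ rewards. From each batch, estimate $V_k(T)$ by Lemma 4, which ignores its $m_n$ largest rewards.
4. Set the index of $k$ to the median of the nine estimates plus $B_n=r(\nu/n)^{4/5}$, and double its batch size.

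Algorithm 1 uses intermediate order statistics and the horizon. Neither running maxima alone nor an anytime rule would suffice. Call a strategy *max-based* if it depends on the rewards only through the current and past values $\hat Q_{k,n}$. UCB-extreme is max-based for every tuning, as are the sampling rules of [2, 3].

**Theorem 4 (Max-based and Anytime Strategies).** *Let $2<A<\infty$. There is $c_A>0$ with the following properties.*

*(i) For every $T\ge K$ and every max-based strategy, some instance with all exponents equal to $A$ has $R(T)\ge c_A(K/T)^{1/A}$.*

*(ii) For $K=2$ and every anytime strategy, there are infinitely many $T$ at which some instance with exponents at most $A$ has $R(T)\ge c_AT^{-1/A}$.*

The proof is in Appendix A.2. For $K=2$, the instances in (i) have a gap of order $T^{-1/A}$. On them, Theorem 1 gives regret $O(T^{-1+1/A}\ln T)$. No retuning of UCB-extreme can therefore satisfy (3).

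## 4 Discussion and Limitation

For polynomial-like arms, both the tuning requirement and the cost $\Delta^{-a}$ for $a>2$ can be avoided by using more of the sample than its maximum. Several limitations remain. Like (1), our theorems concern one node with independent rewards of exactly the stated form, and we make no empirical claim about full MCTS. The constants are not optimized, so the second entry of $C_k$ helps only for small gaps or large $A$. Theorem 2 omits $a=2$. Finally, Theorems 1 and 3 use different strategies, and by Theorem 4(ii) a strategy attaining both would need the horizon.

## Appendix A. Polynomial-like Arms

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants unless stated otherwise. For the law $P_{a,b}$ write $\bar F=1-F$, $\xi=1/a$, $\sigma=b/a$ and $q(u)=b(1-u^\xi)$. A reward is $q(U)$ with $U$ uniform on $[0,1]$.

The $j$-th largest of $n$ rewards is $X_{(j)}=q(U_{(j)})$, where $U_{(j)}\sim\mathrm{Beta}(j,n+1-j)$. Set $U_{(n+1)}=1$ and $X_{(n+1)}=0$. The beta moments give
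$$\|nU_{(j)}-j\|_2\le\sqrt{2j},\qquad\|U_{(j+1)}\|_2\le3j/n\qquad(1\le j\le n).\tag{4}$$

**Lemma 1.** *The expected maximum of $n$ rewards is $V(n)=b(1-\Pi_n(\xi))$, where $\Pi_n(\xi)=\prod_{i\le n}(1+\xi/i)^{-1}\le n^{-\xi}$. For $n'\ge n\ge1$,*
$$V(n')-V(n)\le b\xi(n'-n)n^{-1-\xi}.$$

*Proof.* The beta integral gives $\mathbb EU_{(1)}^\xi=\Pi_n(\xi)$. Now use $1+\xi/i\ge(1+1/i)^\xi$ and $V(i)-V(i-1)=b\xi\Pi_i(\xi)/i$. ∎

For $0<y_1<y_2$ and a closed interval $J\subset[0,1]$, define
$$\hat\xi=\text{the point of $J$ nearest to }\log_2\frac{y_1}{y_2-y_1},\qquad\hat\sigma=y_1\Big/\int_0^{\ln2}e^{-\hat\xi z}\,dz.\tag{5}$$

**Lemma 2.** *If $\xi\in J$ and $|\bar F(y_i)-2^{-i}|\le\eta\le1/8$ for $i=1,2$, then $|\hat\xi-\xi|\le40\eta$ and $|\ln(\hat\sigma/\sigma)|\le40\eta$.*

*Proof.* Put $g(z)=q(e^{-z})=\sigma\int_0^ze^{-\xi y}dy$ and $z_i=-\ln\bar F(y_i)$, so that $y_i=g(z_i)$. Since $u\ln(1/u)\ge1/4$ on $[1/8,5/8]$, we have $|\ln z_i-\ln(i\ln2)|\le4\eta$. As $g$ increases and $g(z)/z$ decreases, $|\ln y_i-\ln g(i\ln2)|\le4\eta$.

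The function $\phi(x)=\ln(1+2^{-x})$ is decreasing, with $|\phi'|\ge1/5$ on $[0,1]$. It equals $\ln(g(2\ln2)/g(\ln2))$ at $\xi$, and $\ln(y_2/y_1)$ at $\log_2(y_1/(y_2-y_1))$. The point $\hat\xi$ lies between these two arguments, so $|\hat\xi-\xi|\le5\cdot8\eta$. Finally, $|\ln(\hat\sigma/\sigma)|\le4\eta+|\hat\xi-\xi|\ln2\le40\eta$. ∎

**Lemma 3.** *Let $A\ge5/3$ and $S=S_A$. Then $n\le S(n)\le6n^{6/5}$, and $S(n)\le3n$ if $A\ge3$. The ratio $S(\nu)/S(n)$ is at most $6(\nu/n)^{6/5}$ for $n\le\nu$, and at most $2\nu/n$ for $n>\nu$.*

*Proof.* The first bounds follow by comparison with integrals. For $n\le\nu$, splitting the sum at $j=n$ gives $S(\nu)\le(\nu/n)^{6/5}(S(n)+5n)$. Grouping terms in blocks of $i$ gives $S(i\nu)\ge iS(\nu)$. Take $i=\lfloor n/\nu\rfloor$ and use that $S$ increases. ∎

### A.1 Upper Bounds

**Proof of Theorem 1.** Put $\xi=1/a_1$ and $N=\lceil T-C\ln T-K\rceil$. Generate the reward sequence of every arm in advance. For $K\le t<T$, let $E_t$ be the union of two events:

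- For some arm and some $n\le t$, the true parameters violate the first condition in (2).
- For arm $1$ and some $n\le\min\{t,N\}$, the true parameters violate the second.

The inequality $\mathbb P(\|\hat F_n-F\|_\infty>y)\le2e^{-2ny^2}$ of [16] bounds the probability of the first event by $2Kt^{-5}$. The variable $(1-\hat Q_{1,n}/b_1)^{a_1}$ is a minimum of $n$ uniforms. For each $n$, the second violation therefore has probability at most $t^{-\kappa}\le t^{-2-\xi}$.

*Step 1: suboptimal pulls.* Suppose that $T_{1,T}<N$, that $E_t$ does not occur, and that arm $k\ge2$ is pulled in round $t+1$. We show that $n=T_{k,t}$ is at most $C_k\ln t$.

The pair $(a_1,b_1)$ is plausible for arm $1$, so the index of arm $k$ is at least $b_1$. Taking suprema over pairs $(a',b')$ plausible for arm $k$,
$$\delta_k\le\sup(1-b_k/b')\le\sup(1-\hat Q_{k,n}/b').\tag{6}$$
For finite $A$, (2) and $a'\le A$ now give $n\le\kappa\delta_k^{-A}\ln t$. This is the first entry of $C_k$, and it implies the second if $\alpha_k=A<2$.

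For the remaining cases put $\rho=\sqrt{6\ln t/n}$, and note that $6\cdot120^2<10^5$. We may thus assume $\rho\le1/120$. Every plausible pair has $\|F_{a',b'}-F_k\|_\infty\le\sqrt2\rho$. With $J=[0,1]$, formula (5) applied to the exact quantiles of $P_{a',b'}$ returns its parameters $(\xi',\sigma')$. Lemma 2 gives
$$|\xi'-\xi_k|\le60\rho,\qquad|\ln(\sigma'/\sigma_k)|\le60\rho .$$
Hence $\sigma_k/\sigma'\ge1-60\rho$ and $\xi'/\xi_k\ge1-60\alpha_k\rho$. The latter also holds when $a_k>A$, since then $\xi'\ge\xi_k$. The product of the two ratios is $b_k/b'$, so (6) gives $\delta_k\le120\alpha_k\rho$. This proves the claim when $\alpha_k\ge2$.

If $\alpha_k=a_k<2$, then (2) gives
$$1-\hat Q_{k,n}/b'\le\rho^{2\xi'}\le\rho^{2\xi_k-120\rho}\le120\rho^{2/a_k},$$
because $\rho\ln(1/\rho)$ increases on $(0,1/120]$. By (6), $\rho^{-2}\le(120/\delta_k)^{a_k}$, which completes the claim.

Summing over arms, we obtain on every sample path
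$$T_{1,T}\ge N-\sum_t\mathbf 1_{E_t}.\tag{7}$$

*Step 2: late failures.* For fixed $n$, the second violation event shrinks as $t$ grows. Also $K\sum_{t\ge K}t^{-3}\le1/2$. Therefore
$$\mathbb P\Big(\bigcup_{t>N/3}E_t\Big)\le N(N/3)^{-2-\xi}+9N^{-2}\sum_{t\ge K}2Kt^{-3}\le36N^{-1-\xi}.$$

*Step 3: early failures.* Let $N_0=\lfloor N/3\rfloor$ and $W=\sum_{t\le N_0}\mathbf 1_{E_t}\le N_0$. Then
$$\mathbb EW\le\sum_{t\ge K}(t^{-1-\xi}+2Kt^{-5})\le1/\xi+1/4.$$
The variable $W$ depends only on the first $N_0$ rewards of each arm. Deleting these rewards from both maxima can only increase $\hat Q_{1,N}-\hat Q_{1,N-W}$. By independence and Lemma 1,
$$\mathbb E[\hat Q_{1,N}-\hat Q_{1,N-W}]\le b_1\xi(N/3)^{-1-\xi}\,\mathbb EW\le12b_1N^{-1-\xi}.$$
Without a late failure, (7) gives $M_T\ge\hat Q_{1,N-W}$. Thus $\mathbb EM_T\ge V_1(N)-48b_1N^{-1-\xi}$. Applying Lemma 1 to $V_1(T)-V_1(N)$ proves (3).

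*Step 4: comparison with (1).* If $a_k\ge a_1$, arm $1$ stochastically dominates arm $k$. If $T\ge\delta_k^{-a_1}$, then $V_1(T)\ge b_1(1-T^{-\xi})\ge b_k$. In both cases $V_1(T)\ge V_k(T)$.

Under the hypotheses of (1), $(2c)^{1/\gamma}\ge\theta\ge2+\xi$. The stated $\kappa$ is therefore admissible, and $C\le C_0$. Moreover $C_0\ge\theta>2$, so $T\ge6$ and $T\ge C_0\ge\delta_k^{-a_1}$. With $y=C_0-2$,
$$K^2\frac{\theta-1}{\theta-2}(C_0\ln T+2K)-(C_0\ln T+K)\ge\Big(3+\frac4y\Big)(1.6y+7.2)=28+4.8y+\frac{28.8}y>48 .$$
Hence (3) is smaller than (1). ∎

We next construct the estimators for Algorithm 1.

**Lemma 4.** *Let $A>5/3$, and let $n\in[8,T]$ be a power of two. There are an integer $m=m_n\in[1,n)$ and a function $\hat V$ of $X_{(m+1)},\dots,X_{(n)}$ such that, for every $P_{a,b}$ with $a\le A$,*
$$\mathbb E|\hat V-V(T)|+T^{-1/A}m^{-1/2}\lesssim w_n:=\lambda/\sqrt{S_A(n)}.$$

*Proof.* Apply (5) with $J=[1/A,1]$, $y_1=X_{(n/2)}$ and $y_2=X_{(n/4)}$. By (4), $\eta=\max_i|\bar F(y_i)-2^{-i}|$ satisfies $\|\eta\|_2\lesssim n^{-1/2}$. The bound $|\hat\xi-\xi|\le40\eta$ holds trivially when $\eta>1/8$, so $\|\hat\xi-\xi\|_2\lesssim n^{-1/2}$.

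*Case $A\ge3$.* Take $m=n/4-1\ge n/8$. If $Z$ is the maximum of $T$ standard exponentials, then
$$V(T)=v(\sigma,\xi):=\sigma\int_0^\infty e^{-\xi z}\,\mathbb P(Z>z)\,dz .$$
The quantity $-\partial_\xi\ln v$ is the mean of the density proportional to the integrand. Multiplying a density by a nonincreasing function and renormalizing cannot raise its mean. This mean is therefore at most $\min\{1/\xi,\ \mathbb EZ^2/(2\mathbb EZ)\}$. Here $\mathbb EZ=\sum_{j\le T}1/j\le\ln(eT)$ and $\operatorname{Var}Z=\sum_{j\le T}j^{-2}\le(\mathbb EZ)^2$. So $|\partial_\xi\ln v|\le\lambda$ on $J$.

Let $\hat V=\min\{1,v(\hat\sigma,\hat\xi)\}$. Since $|x-y|\le|\ln x-\ln y|$ on $(0,1]$, Lemma 2 gives $|\hat V-V(T)|\le80\lambda\eta$. This too is trivial when $\eta>1/8$. As $S_A(n)\le3n$, the lemma follows.

*Case $5/3<A<3$.* Let $s=\sum_{j\le n}j^{-2/A}$ and $m=\lceil s/8\rceil\le n/8\le n/4-1$. Then $T^{-1/A}m^{-1/2}\le\sqrt{8/S_A(n)}$. Also
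$$S':=\sum_{m<j\le n}(n/j)^{2/A}\ge S_A(n)/20 .$$
Indeed, if $s\le8$ then $m=1$ and the term $j=2$ suffices. Otherwise $\sum_{j\le m}j^{-2/A}\le m\le s/4$.

With $D_j=X_{(j)}-X_{(j+1)}$, $p_j=(n/j)^{2/A}/S'$ and $\hat a=1/\hat\xi$, define
$$\hat b=\sum_{m<j\le n}p_j\,(X_{(j)}+\hat a\,jD_j),\qquad\hat V=\hat b\,(1-\Pi_T(\hat\xi)).$$
Given $X_{(j+1)},\dots,X_{(n)}$, the top $j$ rewards are independent draws conditioned to exceed $X_{(j+1)}$. Hence $D_j/(b-X_{(j+1)})$ is conditionally $\mathrm{Beta}(1,aj)$. It follows that
$$Y_j=X_{(j)}+ajD_j=X_{(j+1)}+(aj+1)D_j$$
has conditional mean $b$ and conditional variance at most $(b-X_{(j+1)})^2$. In particular, the variables $Y_j-b$ are orthogonal.

By (4) and Jensen's inequality, $\|b-X_{(j+1)}\|_2\le3(j/n)^{1/A}$. Consequently $\|jD_j\|_2\lesssim(j/n)^{1/A}$, and
$$\Big\|\sum_jp_jY_j-b\Big\|_2\le\frac3{\sqrt{S'}},\qquad\Big\|\sum_jp_j\,jD_j\Big\|_2\lesssim\frac1{S'}\sum_{j>m}(n/j)^{1/A}\le\sqrt{\frac n{S'}} .$$
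Since $\|\hat a-a\|_2\le9\|\hat\xi-\xi\|_2\lesssim n^{-1/2}$, Cauchy–Schwarz gives $\mathbb E|\hat b-b|\lesssim S_A(n)^{-1/2}$.

On $J$ we have $|d\Pi_T/d\xi|\le\ln(eT)T^{-1/3}\lesssim n^{-1/10}$. Thus $\mathbb E|\Pi_T(\hat\xi)-\Pi_T(\xi)|\lesssim n^{-3/5}\lesssim S_A(n)^{-1/2}$ by Lemma 3. The sum of these two errors bounds $\mathbb E|\hat V-V(T)|$. ∎

The next lemma reduces extreme regret to cumulative regret. Write $V_k=V_k(T)$, and let $*$ be an arm maximizing $V_k$.

**Lemma 5.** *If all $a_k\le A$, Algorithm 1 satisfies*
$$T\,R(T)\lesssim\mathbb E\sum_{t\le T}(V_*-V_{I_t})+\mathbb E\sum_{\text{stages }(k,n)\text{ played}}nw_n .$$

*Proof.* Generate in advance nine batches for each $(k,n)$, and a separate reward sequence per arm for step 2. Let $\mathcal G$ be generated by the order statistics of rank greater than $m_n$ in all batches. The sequence of pulled arms is $\mathcal G$-measurable.

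The played batches and the final run of step 2 split the rounds into blocks $B$ of sizes $n_B$. Given $\mathcal G$, the block maxima are independent, with distribution functions $G_B$. By the weighted AM–GM inequality,
$$1-\mathbb EM_T=\mathbb E\int_0^1\prod_BG_B(x)\,dx\le\mathbb E\sum_B\frac{n_B}T\int_0^1G_B(x)^{T/n_B}\,dx.\tag{8}$$
For a final run on arm $k$ we have $G_B=F_k^{n_B}$, so its integral equals $1-V_k$.

Now fix a batch of size $n$ from arm $k$, and put $m=m_n$. Its $m$ hidden uniforms are conditionally independent and uniform on $[0,U_{(m+1)}]$. Thus $G_B(x)=(1-u/U_{(m+1)})_+^m$, where $u=\bar F_k(x)$.

Put $\tau=Tu$ and $\omega=\max\{1,nU_{(m+1)}/m\}$. Then $G_B^{T/n}\le e^{-\tau/\omega}$. Since $(1-u)e^u\ge1-u^2$, we also have $F_k^T\ge e^{-\tau}(1-\tau^2/T)$. Hence
$$G_B^{T/n}-F_k^T\le(\omega-1)\frac\tau\omega e^{-\tau/\omega}+\frac{\tau^2e^{-\tau}}T\le\Big(\omega-1+\frac3T\Big)e^{-\tau/(2\omega)} .$$
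The left side vanishes for $x\ge b_k$, and
$$\int_0^{b_k}e^{-\tau/(2\omega)}dx\le\int_0^\infty e^{-Ty^{a_k}/(2\omega)}dy\le2\omega T^{-1/A}.$$
By (4), $\|\omega-1\|_2\le3m^{-1/2}$. Therefore
$$\mathbb E\int_0^1G_B^{T/n}dx-(1-V_k)\lesssim T^{-1/A}m^{-1/2}\lesssim w_n .$$
Whether a batch is played is independent of its contents. Substituting in (8) proves the lemma. ∎

**Proof of the upper bound in Theorem 3.** Always $R(T)\le1$. If $A\le5/3$, uniform allocation has regret at most $\nu^{-1/A}$ by Lemma 1. This suffices, because $S_A(\nu)\le6\nu^{2/A}$.

Let $A>5/3$. By Lemma 3, $w_n\lesssim r(\nu/n)^{3/5}$ for $n\le\nu$, and $w_n\lesssim r(\nu/n)^{1/2}$ for $n>\nu$. Let $Z_{k,n}$ be the absolute error of the median for stage $(k,n)$, whether or not that stage is played. An error above $y$ requires five of the nine estimates to err by more than $y$. By Markov's inequality, $\mathbb P(Z_{k,n}>y)\lesssim(w_n/y)^5$. Thus
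$$\mathbb EZ_{k,n}\lesssim w_n,\qquad\mathbb E(Z_{k,n}-B_n)_+\lesssim w_n^5/B_n^4 .$$
Put $D=\sum_n(Z_{*,n}-B_n)_+$, where sums over $n$ run over powers of two in $[8,T]$. Then
$$\mathbb ED\lesssim\sum_{n\le\nu}r(n/\nu)^{1/5}+\sum_{n>\nu}r(\nu/n)^{1/2}\lesssim r .$$

The index of arm $*$ never falls below $V_*-D$. If arm $k$ is selected when its latest stage is $(k,n)$, then $V_*-V_k\le D+Z_{k,n}+B_n$. Such a selection lasts at most $18n$ rounds, and the first selection of an arm lasts at most $72$. The variable $Z_{k,n}$ is independent of the event that stage $(k,n)$ is played. Lemma 5 therefore gives
$$T\,R(T)\lesssim K+T\,\mathbb ED+\mathbb E\sum_{(k,n)\text{ played}}n(w_n+B_n).$$
Stages with $n\le\nu$ contribute $\lesssim K\sum_{n\le\nu}nr(\nu/n)^{4/5}\lesssim Tr$. Stages with $n>\nu$ have $w_n+B_n\lesssim r$ and total size at most $T$. Finally, $K\le T/\nu\lesssim Tr$ by Lemma 3. Hence $R(T)\lesssim r$. ∎

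### A.2 Lower Bounds

For $x>0$, the process $\mathbf 1\{M_t\le x\}\prod_{s\le t}F_{I_s}(x)^{-1}$ is a martingale with mean one. For every arm $j$ it follows that
$$H_j(x):=\mathbb P(M_T\le x)-F_j(x)^T=\mathbb E\Big[\mathbf 1\{M_T\le x\}\Big(1-\prod_{t\le T}\frac{F_j(x)}{F_{I_t}(x)}\Big)\Big].\tag{9}$$
We have $R(T)\ge\int_0^1H_j$. Also $H_j(x)\ge0$ whenever $F_j(x)=\min_kF_k(x)$.

**Lemma 6.** *Let arm $1$ have law $P_{a,b}$, and let all other endpoints be at most $x_1=b(1-T^{-1/a})$. If $s>0$ and $\mathbb P(T-T_{1,T}\ge s)\ge1/4$, then $\int_{x_1}^1H_1\gtrsim bsT^{-1-1/a}$, with a constant depending only on $a$.*

*Proof.* The integrand is nonnegative. If $1/(16T)\le\bar F_1(x)\le1/(8T)$, then $x\ge x_1$ and $\mathbb P(M_T>x)\le1/8$. By (9), $H_1(x)\ge\frac18(1-e^{-s/(16T)})\ge s/(256T)$. These $x$ fill an interval of length $b(8^{-1/a}-16^{-1/a})T^{-1/a}$. ∎

Below, $P'=P_{a,1}$, and primed quantities refer to $P'$.

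**Lemma 7.** *Let $T\ge K$, $n_0=\lfloor3T/(2K)\rfloor\le3\nu$ and $u_0=1/(32T)$. Let $P$ be a law of the model with $q\le q'$. Suppose the Kullback–Leibler divergence between what the strategy observes in $n_0$ pulls of $P$ and of $P'$ is at most $1/72$. Then some instance with one arm $P'$ and $K-1$ arms $P$ has*
$$R(T)\gtrsim\min\Big\{\inf_{u\le u_0}\big(q'(u)-q(u)\big),\ \nu^{-1/a}\min\{1,(\ln K)/a\}\Big\}.$$

*Proof.* At least $K/3$ arms receive at most $n_0$ pulls. So when all arms are $P$, some $j$ has $\mathbb P(T_{j,T}\le n_0)\ge1/3$. This event depends on arm $j$ only through its first $n_0$ observations. Change arm $j$ to $P'$. By Pinsker's inequality, the event retains probability at least $1/4$.

Let $x\ge x_0:=\max\{q(1/(16T)),\,q'(1/(16n_0))\}$. Then
$$\mathbb P(M_T\le x,\ T_{j,T}\le n_0)\ge\tfrac14-T\bar F(x)-n_0\bar F'(x)\ge\tfrac18 .$$
Put $L=T-n_0\ge T/4$. By (9), $H_j(x)\ge\frac18(F(x)^L-F'(x)^L)$ for these $x$, and $H_j\ge0$ elsewhere. If $U$ is a minimum of $L$ uniforms, integration gives
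$$8R(T)\ge\mathbb E\big[\max\{q'(U),x_0\}-\max\{q(U),x_0\}\big].$$
The event $U\le u_0$ has probability at least $1-e^{-1/128}$. On it $q(U)\ge q(1/(16T))$, so the bracket is at least the smaller of $q'(U)-q(U)$ and
$$q'(u_0)-q'(1/(16n_0))\ge(48\nu)^{-1/a}(1-K^{-1/a}).$$
The bound $1-e^{-y}\ge\frac12\min\{1,y\}$ finishes the proof. ∎

**Lemma 8.** *Let $\psi(z)=\ln(1+z)-z/(1+z)$, which increases and is at most $\min\{z^2/2,\sqrt z\}$ for $z\ge0$. With $U$ uniform,*
$$\mathrm{KL}(P_{a,1-\epsilon}\|P')\le\mathbb E\psi(2\epsilon U^{-1/a})\qquad(0<\epsilon\le\tfrac12),\tag{10}$$
$$\mathrm{KL}(P_{(1-\epsilon)a,\,1-\epsilon}\|P')\le8\epsilon^2/a^2\qquad(a\ge4,\ 0<\epsilon\le\tfrac14).\tag{11}$$

*Proof.* Let $X\sim P_{\tilde a,1-\epsilon}$, and let $h$ and $h'$ be the hazard rates of this law and of $P'$. The log-likelihood ratio is $\ln(h/h')(X)-\int_0^X(h-h')$. By Fubini's theorem, the integral has mean $\mathbb E[1-(h'/h)(X)]$. The divergence is therefore $\mathbb E\psi((h/h')(X)-1)$.

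Write $X=(1-\epsilon)(1-Y)$ with $Y=U^{1/\tilde a}$. Then
$$\frac h{h'}(X)=\frac{\tilde a}a\Big(1+\frac\epsilon{(1-\epsilon)Y}\Big).$$
Taking $\tilde a=a$ gives (10). For $\tilde a=(1-\epsilon)a\ge3$, the divergence is at most
$$\frac{\epsilon^2}2\,\mathbb E(Y^{-1}-1)^2=\frac{\epsilon^2}{(\tilde a-1)(\tilde a-2)}\le\frac{8\epsilon^2}{a^2}.\qquad∎$$

**Proof of Theorem 2.** Constants here depend on $a$. Put $d=\min\{a,2\}$ and $P=P_{a,(1-\delta)^2}$. Then $\mathrm{KL}(P\|P')\lesssim\delta^d$ by (10). For $a>2$ this uses $\mathbb EU^{-2/a}<\infty$. For $a<2$ it follows by scaling from $\int_0^\infty\psi(v^{-1/a})dv<\infty$.

Let $n=\lceil c_0\delta^{-d}\ln T\rceil$ for a small constant $c_0$. Give arm $1$ the law $P_{a,1-\delta}$ and all other arms the law $P$. If $\mathbb P(T-T_{1,T}>(K-1)n/2)\ge1/2$, Lemma 6 proves the theorem.

Otherwise, with probability at least $1/2$, at least half of the arms $j\ge2$ have $T_{j,T}\le n$. So for some $j\ge2$, the event $E=\{T_{j,T}\le n,\ M_T\le1-\delta\}$ has probability at least $1/4$. Change arm $j$ to $P'$. It becomes the best arm, and all relative gaps are at least $\delta$.

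The event $E$ depends on arm $j$ only through its first $n$ rewards. If $p$ is its new probability, data processing gives $n\,\mathrm{KL}(P\|P')\ge\frac14\ln(1/p)-\ln2$. For small $c_0$ we get $p\gtrsim T^{-1/3}$. The hypothesis on $T$ gives $\delta\ge\delta^a\ge T^{-1/3}$. For large $T_a$, therefore,
$$R(T)\ge\int_{1-\delta}^{1-\delta/2}H_j\ge\frac\delta2\big(p-e^{-T(\delta/2)^a}\big)\gtrsim T^{-2/3}.$$
This suffices, since $K\delta^{-d}\le T^{1/3}$ and $T^{-1/a}\ln T\le a$. ∎

**Proof of the lower bound in Theorem 3.** Take $a=\lambda$ and $r_0=\min\{1,a/\sqrt{S_a(\nu)}\}$. If $a<A$, then $a=\ln(eT)$ and $S_a(\nu)\le e^2\nu\le e^2S_A(\nu)$. So $r_0\gtrsim\min\{1,r\}$ in every case. We apply Lemma 7 with $\epsilon=c_0r_0$, for a small absolute constant $c_0$.

*Case $a\le4$.* Let $P=P_{a,1-\epsilon}$. Note that $r_0\le4S_a(\nu)^{-1/2}\le4\nu^{-1/a}$. Splitting (10) at $U=1/\nu$ gives
$$\nu\,\mathrm{KL}(P\|P')\le2\epsilon^2S_a(\nu)+2\sqrt{2\epsilon\nu^{1/a}}\le32c_0^2+2\sqrt{8c_0}.$$
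So Lemma 7 applies. For $u\le u_0\le e^{-a}$ we have $q'(u)-q(u)=\epsilon q'(u)\ge\epsilon/2$. Both entries of the minimum in that lemma are thus $\gtrsim r_0$.

*Case $a>4$.* Let $P=P_{(1-\epsilon)a,1-\epsilon}$. Since $r_0\le a/\sqrt\nu$, (11) gives $\nu\,\mathrm{KL}(P\|P')\le8c_0^2$. Also
$$q'(u)-q(u)=\int_0^{\ln(1/u)/a}\big(e^{-y}-e^{-y/(1-\epsilon)}\big)\,dy\ge0 .$$
For $u\le u_0$ this is at least $\frac\epsilon2\int_0^1ye^{-y}dy\ge\epsilon/8$.

It remains to bound the second entry of the minimum. If $\ln K\ge a/4$, use $r_0\le(a/\sqrt\nu)^{2/a}\le2\nu^{-1/a}$. Otherwise $T\ge e^{a-1}\ge e^{3a/4}$ gives $\nu\ge T/(2K)\ge e^{a/2}/2$. Then $r_0\le a\nu^{-1/4}\nu^{-1/a}\lesssim\nu^{-1/a}/a$. In both cases the second entry is $\gtrsim r_0$. ∎

**Proof of Theorem 4.** Constants here depend on $A$.

*(i)* Let $a=A$ and $P=P_{A,1-\epsilon}$, with $\epsilon=c_0\nu^{-1/A}\le1/2$. At $x=1-y$, the likelihood ratio $dP/dP'$ is $\ell=(1-\epsilon)^{-A}(1-\epsilon/y)_+^{A-1}$. Hence $|\ell-1|\lesssim\epsilon/y$.

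When the running maximum is $z$, the next observation is $\max\{X,z\}$. The $\chi^2$ divergence between its two laws is
$$\int_{x>z}(\ell-1)^2dP'+\frac1{F'(z)}\Big(\int_{x>z}(\ell-1)\,dP'\Big)^2\lesssim\epsilon^2(1-z)^{A-2},$$
where the second term is absent for $z=0$. For $z\ge1/2$, the bound follows from Cauchy–Schwarz and integration of $y^{A-3}$. For $z<1/2$, it follows from data processing, since $\chi^2(P\|P')\lesssim\epsilon^2$.

After $i$ pulls of $P$ we have $1-z\le\epsilon+U^{1/A}$, where $U$ is a minimum of $i$ uniforms and $U=1$ for $i=0$. Use the chain rule, $\mathrm{KL}\le\chi^2$ and Jensen's inequality. The divergence for the first $n_0$ running maxima is then at most a constant times
$$\epsilon^2\sum_{i=0}^{n_0-1}\big(\epsilon^{A-2}+(i+1)^{2/A-1}\big)\lesssim n_0\epsilon^A+\epsilon^2n_0^{2/A}\lesssim c_0^2 .$$
For small $c_0$, Lemma 7 applies. As $q'-q=\epsilon q'\gtrsim\epsilon$ on $(0,u_0]$, it gives $R(T)\gtrsim\nu^{-1/A}$.

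*(ii)* Let $n$ be large and $\delta=n^{-1/A}/24$. Define $a_2\in[1,A]$ by $n^{-1/a_2}=\delta$. Take arms $P_{A,1}$ and $P_{a_2,1-\delta}$. Lemma 1 gives $V_2(n)\ge1-2\delta$. If $R(n)>\delta$, the claim holds at horizon $n$.

Otherwise $\mathbb E(1-M_n)\le3\delta$, so $M_n$ exceeds $x=1-12\delta$ with probability at least $3/4$. We have
$$n\bar F_1(x)=2^{-A}\le1/4,\qquad\bar F_2(x)\le(12\delta)^{a_2}\le12^A/n .$$
Put $s=12^{-A}n/4$. The first $n$ rewards of arm $1$ and the first $\lfloor s\rfloor$ rewards of arm $2$ contain a value above $x$ with probability at most $1/2$. Hence $\mathbb P(T_{2,n}\ge s)\ge1/4$.

The strategy is anytime, so this remains true at horizon $T=Ln$ for an integer $L\ge24^A$. Since $T^{-1/A}\le\delta$, Lemma 6 applies. Moreover, $H_1\ge0$ on $[1-\delta,1]$, and $H_1\ge-F_1^T$ everywhere. Therefore, for some $c'>0$ independent of $L$ and $n$,
$$R(T)\ge\frac{c'}LT^{-1/A}-\int_\delta^\infty e^{-Ty^A}dy\ge T^{-1/A}\Big(\frac{c'}L-e^{-L/24^A}\Big).$$
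Fix $L$ large enough that the bracket is positive. For every large $n$, the claim then holds at horizon $n$ or at horizon $Ln$. ∎
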